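\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{claim}[definition]{Claim}
\newtheorem{assumption}[definition]{Assumption}
\newtheorem{calculation}[definition]{Calculation}
\newtheorem{remark}[definition]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\widehat{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newenvironment{subproof}{\begin{proof}\renewcommand{\qedsymbol}{$\blacksquare$}}{\end{proof}}

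\title{Midpoint Mixup Provably Stops at One Group of Features\\ in Many-View Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Midpoint Mixup trains a classifier on averages of pairs of examples and of their labels. When each class has two features whose strengths add up to a constant, it is known to learn both, while empirical risk minimization learns one. We show by example that this benefit need not grow with the number of features. We give each class $L$ independent pairs of this kind, with no noise, and analyze gradient descent on a 2-layer convolutional network from random initialization. Midpoint Mixup ends with exactly two of the $2L$ features of every class, and stays there for exponential time. Early stopping helps only in part: the number of learned features peaks at $L^{\gamma+o(1)}$, for an explicit $\gamma<1/2$, after which all but one pair are discarded. More generally, when the features come in independent groups of $q$ with constant total strength, exactly one group survives.
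\end{abstract}

\section{Introduction}
An image can often be classified from any one of several cues, and a model that relies on few of them is fragile when those cues disappear. \citet{az} formalized this with \emph{multi-view} data. They showed that a network trained by empirical risk minimization (ERM) picks one view per class, and that an ensemble recovers the others.

Mixup \citep{zhang} trains on convex combinations of examples, and it offers a cheaper route to the same goal. \citet{cwwg} studied the variant that always mixes with weight $1/2$. In their data each class has two features with mirrored coefficients, so that one is strong when the other is weak. They showed that a single network trained with this \emph{Midpoint Mixup} learns both. They also suggested (in their Sections 1.1 and 4.2) that the analysis extends to more general multi-view data, and that dependencies among features push Midpoint Mixup to learn all of them.

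With only two features, one cannot tell a method that learns every feature from a method that completes one dependency and then stops. We separate the two by giving each class many independent copies of a mirrored pair. On this data, Midpoint Mixup completes one dependency and stops.

\subsection{Main Contributions}
Each class in our construction has $L$ independent \emph{blocks} of $q$ features, and the coefficients in a block have a constant sum. All $qL$ features appear in every example of their class, and all have the same marginal law. We use the network, initialization, loss and optimizer of \citet{cwwg}, and we determine how many features are learned per class:
\begin{center}
\begin{tabular}{lll}
\hline
ERM & exactly $1$ & Proposition \ref{erm}\\
Midpoint Mixup, after training & exactly $q$ & Theorem \ref{main}\\
Midpoint Mixup, at the best time for that class & $L^{\gamma+o(1)}$, with $\gamma<1-1/q$ & Theorem \ref{peak}\\
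\hline
\end{tabular}
\end{center}
For $L=1$, this extends their separation from two views to any constant number of views, in our noise-free setting. For $q=2$, it shows that the guarantee of two features cannot be raised even to three, however large $L$ is. The cause is not a failure to optimize, since the final loss is nearly optimal.

The proof assigns to each block an explicit function of its weights. All of these functions fall at the same speed within a class, whatever the other classes are doing. This identifies the surviving block from the initialization alone, and it spares us from following the many individual saddle escapes.

\subsection{Related Work}
\textbf{Mixup and Feature Learning.} The closest work is \citet{cwwg}. We take from it the setting, and the observation that a lagging feature receives gradient from its mirrored partner. \citet{zou} show that Mixup learns a rare feature by superposing it on a common one, and they advocate stopping Mixup early. \citet{oh} show that CutMix learns all features in a model with one feature patch per example. These are positive results, in settings without several competing dependencies.

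\textbf{Limitations of Mixup.} \citet{cwhwg} give data on which Mixup fails to fit the original points. \citet{liu} observe that long Mixup training can hurt generalization, and explain this by label noise in a random feature model. \citet{cg} prove that minimizers of the Mixup loss over linear models neglect features of high variance. In our example the features are interchangeable, and a model that uses all of them is asymptotically optimal too. It is the training trajectory that discards them. We know of no earlier result that counts the features learned along a Mixup trajectory with a growing number of views.

\textbf{Incremental Learning.} Competition between neurons under a polynomial activation goes back, in this setting, to \citet{az}. The alternation of slow growth and fast equilibration is studied by \citet{abbe}, \citet{pesme}, \citet{kunin} and \citet{town}. Our clocks are in the spirit of the accumulated gradients of \citet{pesme}, in whose diagonal linear networks coordinates can also deactivate. The last step of our proof combines convexity of the loss with homogeneity of the activation, as in \citet{cao}.

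\section{Background on Midpoint Mixup}
There are $k$ classes, a model $g$ has outputs $g^1,\dots,g^k$, and $\phi$ is the softmax. For two labeled examples $(x,y)$ and $(x',s)$, put $z=(x+x')/2$ and $\tau=(e_y+e_s)/2$. Given $N$ i.i.d.\ examples from a distribution $\D$, let $\Eh$ be the average over all $N^2$ ordered pairs. The Midpoint Mixup loss is
\begin{equation}
J(g)=\Eh\Big[-\sum_{\ell\in[k]}\tau^\ell\log\phi^\ell(g(z))\Big].
\end{equation}
We write $\E$ for the expectation over two independent draws from $\D$, and $\bar J$ for the corresponding population loss. We will use the fact that
\begin{equation}\label{gap}
\text{the loss of a pair with } y\ne s \text{ is at least } \tfrac12|g^y(z)-g^s(z)|.
\end{equation}

\section{Motivating the Construction: The Linear Regime}\label{linear}
Fix an integer $q\ge2$ and real numbers $0<a<b$. An input consists of $P$ patches in $\R^d$.

\begin{definition}[Block Multi-View Distribution]\label{data}
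Each class has $L$ blocks of $q$ features, and the $kqL$ feature vectors $v_f$ are orthonormal. Each feature has its own \emph{pool} of $\lfloor P/(kqL)\rfloor$ patch positions, and the pools are disjoint. A sample from $\D$ is drawn as follows.
\begin{enumerate}
\item Draw the label $y$ uniformly from $[k]$.
\item Independently in each block of class $y$, give one uniformly random feature the coefficient $\beta_f=b$, and give the others $\beta_f=a$.
\item Independently for each feature $f$ of class $y$, place $\beta_fv_f$ in a uniformly random patch of its pool. All other patches are zero.
\end{enumerate}
\end{definition}
The coefficients in a block always sum to $B=b+(q-1)a$. For $q=2$, a block is a mirrored pair. We first ask what the loss alone requires.

\begin{proposition}[Optimal Directions]\label{lin}
Let $k\ge3$ and $g^y(x)=\sum_{f\text{ of class }y}w_f\sum_p\ip{v_f}{x^{(p)}}$. Then $\bar J(\kappa g)$ tends to the optimal value $(1-1/k)\log2$ as $\kappa\to\infty$ if and only if $w$ is constant on each block and has the same positive sum in every class.
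\end{proposition}
\noindent\textbf{Proof Sketch.} By \eqref{gap}, the correct logit must take one value on all examples. See Appendix \ref{aux}.

\medskip
So the loss equalizes weights within a block, but it is indifferent to how weight is shared between blocks. The following informal calculation, made rigorous in Claim \ref{local}, indicates what training does. Let $R$ be the mean residual of a class, and let $p_f$ be the part of $R$ coming from examples with $\beta_f=b$. The $p_f$ sum to $R$ in each block. A feature that is already used linearly is at equilibrium when $a(R-p_f)+bp_f=0$, that is, when
\[
p_f=-\lambda R,\qquad \lambda:=a/(b-a).
\]
If a whole block is learned, this forces $R=0$, and nothing drives the other blocks. If $n<q$ features of a block are learned, the others share the remaining residual equally. Under an activation of degree $8$, they then progress at speed $a^8(R-p_f)+b^8p_f=\nu_nR$, where
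\begin{equation}\label{nu}
\nu_n:=a^8+(b^8-a^8)\frac{1+n\lambda}{q-n}=\nu_0\,\frac{q+n\xi}{q-n},\qquad
\xi:=\frac{\lambda(b^8-a^8)-a^8}{\nu_0}=\frac{\sum_{i=1}^7a^ib^{8-i}}{\nu_0}>0 .
\end{equation}
The blocks are therefore in a race. Each speeds up as its features are learned, and the first to finish halts the rest. The exponent of this race will be
\begin{equation}\label{gamma}
\gamma:=\frac{\nu_0}{\nu_1}=\frac{q-1}{q+\xi}<1-\frac1q .
\end{equation}
For example, $q=2$ and $(a,b)=(0.1,0.9)$ give $\gamma\approx0.444$.

\section{Analyzing Midpoint Mixup Training Dynamics on Block Data}
\subsection{Network and Training Setup}
Let $\sigma(x)$ equal $0$ for $x\le0$, equal $x^8/(8\rho^7)$ on $[0,\rho]$, and equal $x-7\rho/8$ for $x\ge\rho$. The network is
\[
g^\ell(x)=\sum_{r\in[m]}\sum_{p\in[P]}\sigma\big(\ip{w_{\ell,r}}{x^{(p)}}\big).
\]
The weights start as i.i.d.\ $\mathcal N(0,I_d/d)$ vectors and follow full-batch gradient descent with step size $\eta$. We write $g_t$ for the network after $t$ steps.

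\begin{assumption}[Choice of Hyperparameters]\label{as}
The number of classes $k$ is sufficiently large, and
\[
\begin{gathered}
m=\Theta(k),\qquad \rho=\Theta(1/k),\qquad P=\Theta(k^2),\qquad 1\le L\le k^{1/100},\\
k^{100}\le d\le\poly(k),\qquad N\ge k^{500},\qquad 0<\eta\le k^{-10}.
\end{gathered}
\]
\end{assumption}
Implicit constants depend only on $q,a,b$ and the constants in this assumption.

\medskip\noindent\textbf{Discussion of the Setting.} The scalings of $m,\rho,P$ and the degree $8$ are those of \citet{cwwg}, who also take $d$, $N$ and $1/\eta$ large. We have not optimized the exponents. Their model permits any placement of the signal patches, but ours departs from it in two other ways. Our training data has no feature noise, so it is linearly separable. Our coefficients take two values, while theirs satisfy an anti-concentration condition. The results below therefore do not contradict their theorem. They reproduce its conclusion when $L=1$, so what changes the outcome is the number of blocks.

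Without noise, even a negligible logit can decide the predicted class. We therefore define learning with a small margin. Remark \ref{noise} relates this to the original definition.

\begin{definition}[Feature Learning]\label{learn}
For a feature $f$ of class $y$, let $x_f$ be an input with $av_f$ in one patch and zeros elsewhere. The \emph{margin} of $f$ is $g^y(x_f)-\max_{s\ne y}g^s(x_f)$. The feature is \emph{learned} if its margin is at least $1/k$.
\end{definition}

\subsection{Main Results}
We begin with the baseline.

\begin{proposition}\label{erm}
Under Assumption \ref{as}, train on the ordinary empirical cross-entropy. With probability $1-O(k^{-1/3})$ there is $t_0\le\poly(k)/\eta$ such that exactly one feature of each class is learned at every step $t_0\le t\le e^k/\eta$.
\end{proposition}

\begin{theorem}\label{main}
Under Assumption \ref{as}, train on the Midpoint Mixup loss $J$. With probability $1-O(k^{-1/3})$ there are a step $t_1\le\poly(k)/\eta$ and one \emph{winning block} in each class such that, for all $t_1\le t\le e^k/\eta$:
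\begin{enumerate}
\item (Training succeeds): $g_t$ classifies every point in the support of $\D$ correctly, and $J(g_t)$ is within $O(k^{-4})$ of its infimum over all functions.
\item (One block is learned): Every feature of a winning block has margin $\Omega(\log k)$.
\item (Nothing else is learned): Every other feature $f$ has $\max_\ell g_t^\ell(x_f)=O(k^{-25})$.
\end{enumerate}
\end{theorem}
\noindent\textbf{Proof Sketch.} A small correlation $u$ between a neuron and a feature has a \emph{clock}, essentially $u^{-6}$, which runs down as $u$ grows. At almost all steps the gradient is tiny, and then the clocks have the speeds in \eqref{nu}. A suitable weighted average of the sorted clocks in a block thus falls at speed $\nu_0R$, regardless of how many of its features are learned. The block with the smallest initial average wins. An averaging argument over classes shows that all classes finish. At that point the correct logit is nearly constant, which forces the weights on incomplete blocks back to nearly zero. A Lyapunov function keeps them there.

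\medskip
Before the winner finishes, many other blocks are partly learned. The next result determines how much early stopping can gain from this.

\begin{theorem}\label{peak}
In the setting of Theorem \ref{main}, suppose also that $L\to\infty$ and $L=k^{o(1)}$. Fix a class, and let $\gamma$ be as in \eqref{gamma}. With probability $1-o(1)$:
\begin{enumerate}
\item (Few features are ever learned): At most $L^{\gamma+o(1)}$ features of the class are learned at some step $t\le e^k/\eta$.
\item (The exponent is sharp): At some step before $t_1$, at least $L^{\gamma-o(1)}$ of them have margin $\Omega(1/L)$ simultaneously.
\end{enumerate}
\end{theorem}
\noindent\textbf{Proof Sketch.} A block enters the network roughly when its smallest initial clock is below the winner's weighted average. The initial clocks are nearly affine functions of independent exponential variables, so we can count such blocks.

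\begin{remark}\label{noise}
\citet{cwwg} test a feature by deleting the other one from an example that contains feature noise. Under that test, all of our losing blocks fail even when shown together. Take an example of class $y$ and delete its winning block. Fill $\Theta(k^2)$ empty patches with combinations of all features of $\Theta(1)$ other classes, with coefficients $\Theta(k^{-3/2})$. On the event of Theorem \ref{main}, this example is misclassified for all $t_1\le t\le e^k/\eta$, although it retains a $1-1/L$ fraction of its features. We verify this in Appendix \ref{aux}.
\end{remark}

\section{Conclusion}
On block data, Midpoint Mixup keeps as many features as one dependency involves, however many are available. An ensemble of fully trained networks needs at least $L$ members to cover a class, and early stopping reaches only a vanishing fraction of the features.

The proof uses the two-valued coefficients to make the speed ratios $\nu_n/\nu_0$ constant. It also uses the fact that different features never share a patch. We do not know the count for continuous coefficients, or when feature noise is present in training. In the latter case the superposition effect of \citet{zou} could change the answer.

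\appendix
\section{Supporting Lemmas and Calculations}
The loss depends only on the \emph{coordinates} $u_{\ell,r,f}=\ip{w_{\ell,r}}{v_f}$. By orthonormality, these start as i.i.d.\ $\mathcal N(0,1/d)$ variables and follow gradient descent themselves.

Let $f$ be a feature of class $y$. We call the coordinates $u_{y,r,f}$ \emph{diagonal}. The one that is largest at initialization is the \emph{leader} $u_f$, and the others are its \emph{followers}. The coordinates $u_{\ell,r,f}$ with $\ell\ne y$ are \emph{off-diagonal}. Followers and off-diagonal coordinates are together called \emph{minor}. Put
\[
\theta=k^{-11},\qquad K=2^8k\rho^7/6=\Theta(k^{-6}),\qquad T=Kd^3/\log^3k\ge k^{293}.
\]
The \emph{clock} of a positive coordinate $u$ is $X(u)=K\big(u^{-6}-(2\theta)^{-6}\big)_+$. It vanishes exactly when $u\ge2\theta$.

For $0\le n\le q$ let $\pi_n=(q-n)/(q+n\xi)$, which equals $\nu_0/\nu_n$ when $n<q$. This sequence is convex and decreases strictly from $1$ to $0$. So the weights $\psi_i=\pi_{i-1}-\pi_i$ are positive, decreasing and sum to $1$, and $\psi_1=1-\gamma$. If the leaders in block $j$ of class $y$ have clocks $X_{(1)}\le\dots\le X_{(q)}$, we define
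\begin{equation}\label{Psi}
\Psi_{y,j}=\sum_{i=1}^q\psi_iX_{(i)},\qquad \underline X_{y,j}=X_{(1)} .
\end{equation}
We call $\Psi_{y,j}$ the \emph{potential} of the block. Both quantities are $1$-Lipschitz in the clocks for the supremum norm.

\subsection{Concentration and Anti-concentration Results}
\begin{lemma}\label{init}
With probability $1-O(k^{-1/3})$, the following hold at initialization.
\begin{enumerate}
\item[(a)] All coordinates have absolute value at most $4\sqrt{\log (k)/d}$, and all leaders are at least $\sqrt{\log (k)/d}$. Hence all clocks are $\Omega(T)$, and those of leaders are $\Theta(T)$.
\item[(b)] The clock of each positive follower exceeds that of its leader by at least $k^{-3/2}T$.
\item[(c)] Within a class, any two leader clocks, and any two potentials, differ by at least $k^{-3/2}T$.
\end{enumerate}
\end{lemma}
\begin{proof}
There are $O(k^3L)$ coordinates, and a standard Gaussian exceeds $\sqrt{\log k}$ with probability at least $k^{-0.6}$. So (a) fails with probability $O(1/k)$.

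Write $Z=\sqrt d\,u$. On $(0,4\sqrt{\log k}]$ the clock decreases in $Z$ with slope $\Omega(T/\sqrt{\log k})$. Raising one leader's clock by $x$ raises the potential of its block by at least $\psi_qx$. Thus, given (a), a failure of (b) or (c) places the $Z$ of some leader in an interval of length $O(k^{-3/2}\sqrt{\log k})$. The interval is determined by its followers in case (b), and by the other leaders in case (c).

The Gaussian hazard rate is $O(\sqrt{\log k})$ on $(-\infty,4\sqrt{\log k}]$. Given its followers, a leader is a Gaussian conditioned to exceed them, so its density is at most the hazard rate. Its unconditional density is the hazard rate times $mp(1-p)^{m-1}\le1$, where $p$ is the Gaussian tail, and the leaders are independent. Each of the $O(kL^2)$ bad events therefore has probability $O(k^{-3/2}\log k)$.
\end{proof}

For a mixed point put $z_{p,f}=\ip{z^{(p)}}{v_f}$ and $z_f=\sum_pz_{p,f}\le b$. Every patch of $z$ is a multiple of a single feature, so for $u=u_{\ell,r,f}$,
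\begin{equation}\label{grad}
-\frac{\partial J}{\partial u}=\Eh\Big[\big(\tau^\ell-\phi^\ell(g(z))\big)\sum_pz_{p,f}\,\sigma'(uz_{p,f})\Big].
\end{equation}
The \emph{leak} of a pair is $\mu=\sum_{\ell\notin\{y,s\}}\phi^\ell(g(z))$. Put $M=\E\mu$ and $\widehat M=\Eh\mu$. When $y=s$, a feature \emph{collides} if its two copies lie in the same patch. The \emph{$f$-type} of a pair is $-1$ if $y\ne s$, and is otherwise the number of colliding features in the block of $f$.

\begin{lemma}\label{sample}
With probability at least $1-e^{-k}$, whenever all coordinates lie in $[-1,3k^4]$ we have
\[
|J-\bar J|\le1,\qquad|\widehat M-M|\le k^{-200},\qquad
\Big|\frac{\partial J}{\partial u}-\frac{\partial\bar J}{\partial u}\Big|\le k^{-200}\sigma'(bu)\ \text{ for every coordinate }u.
\]
Also $\Eh\Ind\{y\ne s\}\ge1/2$, and $|(\Eh-\E)[z_f\Ind\{f\text{-type}=i\}]|\le k^{-200}$ for all $f$ and $i$.
\end{lemma}
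\begin{proof}
For a bounded function of a pair, $\Eh$ has bias $O(1/N)$, and it changes by $O(1/N)$ when one example is replaced. By McDiarmid's inequality it is within $k^{-210}$ of $\E$, except with probability $\exp(-\Omega(k^{80}))$. This gives the last two statements.

Apply the same bound to the loss divided by $k^7$, to $\mu$, and, for $u>0$, to the integrand of \eqref{grad} divided by $\sigma'(bu)$. (For $u\le0$ both derivatives vanish.) These functions are bounded and $\poly(k)$-Lipschitz in the coordinates. For the third one, note that $\sigma'(uz_{p,f})/\sigma'(bu)$ is constant for $0<u\le\rho/b$. A union bound over a net of size $\exp(O(k^3L\log k))$ finishes the proof.
\end{proof}
From now on we work on the events of these two lemmas.

\subsection{Gradient Calculations}
By \eqref{grad}, nonpositive coordinates never move and contribute nothing on $\D$. A positive coordinate $u$ moves by at most $\eta b\sigma'(bu)=O(\eta\min(1,ku))$ in a step. So it stays positive and changes by a factor $1+o(1)$.

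Different logits depend on disjoint sets of coordinates, and $\|\nabla g^\ell(z)\|^2=O(mL)$. Each partial derivative of $g^\ell(z)$ depends only on its own coordinate and is $O(1/\rho)$-Lipschitz. Hence $\nabla J$ is $O(kL)$-Lipschitz, and the descent lemma gives
\begin{equation}\label{energy}
J(g_t)\le J(g_0)\le\log k+1,\qquad\sum_{t\ge0}\eta\|\nabla J(g_t)\|^2\le3\log k .
\end{equation}

\begin{calculation}\label{sum}
Choose one block in each class, and suppose that all leaders in these blocks are at least $2\rho/a$. Then the sum of $-\partial J/\partial u_f$ over these leaders lies in $[B\widehat M/2,B\widehat M]$.
\end{calculation}
\begin{proof}
Here $\sigma'=1$ in every nonzero term of \eqref{grad}, and the $z_f$ in a block of class $\ell$ sum to $B\tau^\ell$. So the sum is $B\,\Eh\sum_\ell\tau^\ell(\tau^\ell-\phi^\ell)$. The inner sum equals $\mu/2$ if $y\ne s$, and $\mu$ if $y=s$.
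\end{proof}

For a random example of class $y$, let $G_y=\sum_{f\text{ of class }y}\sigma(\beta_fu_f/2)$, and let $G_y'$ be an independent copy. The \emph{ideal logits} of a pair are $G_y$ and $G_s$ if $y\ne s$, and $G_y+G_y'$ if $y=s$, with zero for all other classes. Suppose that all minor coordinates are below $2\theta$. They then contribute $O(mL\theta^8/\rho^7)$ to each logit. Also $x-\rho\le\sigma(x)\le x$ for $x\ge0$. Therefore
\begin{equation}\label{ideal}
\text{true and ideal logits differ by }O(Lk^{-80})\text{ if nothing collides, and always by }O(L\rho).
\end{equation}
Define the residual function
\[
A_y(x)=\frac1k\sum_{s\ne y}\E\Big[1-\frac{2e^x}{e^x+e^{G_s}+k-2}\Big]+\frac2k\,\E\Big[\frac{k-1}{e^{x+G_y'}+k-1}\Big].
\]
Its negative derivative is a positive mixture of shifted logistic densities. So $A_y$ is decreasing, and
\begin{equation}\label{Aprop}
|A_y|\le2,\qquad|A_y'|\le\tfrac12,\qquad|A_y'(x+x')|\le e^{|x'|}|A_y'(x)|.
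\end{equation}
For a feature $f$ of class $y$, put
\[
\begin{gathered}
R_y=\E A_y(G_y),\qquad p_f=\E[A_y(G_y)\Ind\{\beta_f=b\}],\qquad D_f=a^8(R_y-p_f)+b^8p_f,\\
\eps=k^{-68}+L^2\min(k^{-2},M)\le2L^2k^{-2}.
\end{gathered}
\]
Since $A_y\ge1/2$ on $(-\infty,1]$, we note that
\begin{equation}\label{small}
R_y\ge1/2\quad\text{if all leaders of class $y$ are at most }1/(bqL).
\end{equation}
Call a step \emph{regular} if all minor coordinates are below $2\theta$ and all leaders are at most $2k^4$.

\begin{calculation}\label{calc}
At a regular step, the following hold.
\begin{enumerate}
\item[(a)] $\frac1k\sum_yR_y=\Theta(M)$.
\item[(b)] If $f$ is of class $y$, and $h$ is a bounded function on $[0,b]$ with $h(0)=0$, then
\[
k\,\E\Big[(\tau^y-\phi^y)\sum_ph(z_{p,f})\Big]=(R_y-p_f)h(a/2)+p_fh(b/2)+O(\eps\|h\|_\infty).
\]
\item[(c)] If $u\in(0,4\theta)$ is a diagonal coordinate of $f$, then $Ku^{-6}$ changes by $-\eta(D_f+O(\eps))$. Consequently every diagonal clock of $f$ changes by $O(\eta(|D_f|+\eps))=O(\eta)$.
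\item[(d)] An off-diagonal clock falls by at most $O(\eta/k)$.
\end{enumerate}
\end{calculation}
\begin{proof}
(a) After symmetrizing in $y$ and $s$, the left side is the expected leak under the ideal logits, with same-class pairs counted twice. By \eqref{ideal}, the true and ideal leaks are within a constant factor.

(b) If we use the ideal logits and treat the two copies of $f$ as separate patches, the left side becomes exactly $\E[A_y(G_y)h(\beta_f/2)]$. Without collisions this costs $O(Lk^{-80}\|h\|_\infty)$. Collisions matter only when both labels are $y$, which has probability $k^{-2}$. Given this, they have probability $O(L^2/k)$ and are independent of the coefficients. On this event the true and ideal integrands are both $O(\|h\|_\infty)$ times the ideal leak, whose conditional mean is $O(\min(1,k^2M))$. After multiplying by $k$, the cost is $O(\eps\|h\|_\infty)$.

(c) Part (b) with $h(x)=x\sigma'(ux)$ and Lemma \ref{sample} give $-\partial J/\partial u=u^7(D_f+O(\eps))/(6K)$. The relative change of $u$ is $O(\eta\theta^6/K)=O(k^{-70})$, so Taylor's theorem gives the first statement. If $u\ge4\theta$, its clock is zero before and after the step.

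(d) For an off-diagonal coordinate $u_{\ell,r,f}$, the integrand of \eqref{grad} is positive only if the two labels are $\ell$ and the class of $f$. This has probability $2/k^2$. With Lemma \ref{sample} we get $-\partial J/\partial u\le O(u^7/(kK))$. Now use the convexity of $u^{-6}$.
\end{proof}

Finally, let $\delta_f=\sigma(bu_f/2)-\sigma(au_f/2)$. This is increasing in $u_f$. It is within $\rho$ of $(b-a)u_f/2$, with equality when $u_f\ge2\rho/a$. A block contributes to $G_y$ a constant plus $\delta_f$, where $f$ is its feature with coefficient $b$. Let $\osc_y$ be the largest value of $|\delta_f-\delta_{f'}|$ over $f,f'$ in a common block of class $y$. Conditioning on everything outside that block shows that, for every $s\ne y$,
\begin{equation}\label{osc}
|G_y-G_s|\ge\osc_y/2\quad\text{with probability at least }1/q .
\end{equation}

\section{Proofs of Main Results}
\subsection{Proof of Theorem \ref{main}}
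\begin{proof}
Part I follows the race until every class has completed a block. Part II shows that the other blocks have been discarded by then, and that they do not return.

\medskip\noindent\underline{\textbf{Part I.}} Call a step \emph{quiet} if $\|\nabla J\|\le k^{-140}$. We measure time by $\eta t$. By \eqref{energy}, the steps that are not quiet take total time at most $3k^{280}\log k$. Call a feature \emph{awake} if $u_f\ge\theta$, and \emph{asleep} otherwise. We first justify the calculation of Section \ref{linear}.

\begin{claim}\label{local}
There is a constant $C_1$ such that the following holds for every class $y$ at every regular quiet step. All features of the class have $p_f=O(|R_y|+\eps)$, and the class is in one of two states.
\begin{itemize}
\item \emph{Idle:} $|R_y|\le C_1\eps$, and hence all $D_f$ are $O(\eps)$.
\item \emph{Active:} $R_y>C_1\eps$, and every block has an asleep feature. Each awake feature has $u_f=\Omega(1/L)$ and $D_f\le O(\eps)$. In a block with $n$ awake features, each asleep feature has $D_f=\nu_nR_y+O(\eps)$.
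\end{itemize}
\end{claim}
\begin{subproof}
We drop the index $y$. For an awake $f$, apply Calculation \ref{calc}(b) with $h(x)=x\sigma'(u_fx)$. The left side is $O(k^{-139})$ by Lemma \ref{sample}. Also $h(b/2)=\Omega(k^{-70})$, $\|h\|_\infty=O(h(b/2))$ and $h(a/2)/h(b/2)\le a/b$. Dividing by $h(b/2)-h(a/2)$ gives
\begin{equation}\label{pawake}
p_f=-\lambda_fR+O(\eps),\qquad\lambda_f=\frac{h(a/2)}{h(b/2)-h(a/2)}\in(0,\lambda],
\end{equation}
with $\lambda_f=\lambda$ if $u_f\ge2\rho/a$.

Fix a block. For $f$ in this block we have $p_f=\frac1q\E A(Y+\delta_f)$, with a random variable $Y$ that does not depend on $f$. These $p_f$ sum to $R$. If the whole block is awake, \eqref{pawake} gives $R=O(\eps)$. Otherwise, say that $n<q$ features are awake. The asleep ones have $\delta_f=O(k^{-81})$, so their $p_f$ agree up to $O(\eps)$. Hence each of them has
\begin{equation}\label{pasleep}
p_f=\frac{1+\sum_{f'\text{ awake in the block}}\lambda_{f'}}{q-n}\,R+O(\eps).
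\end{equation}
In all cases $p_f=O(|R|+\eps)$.

Now suppose that $|R|>C_1\eps$, with $C_1$ large. Then every block has an asleep feature. If the class has no awake feature, then \eqref{small} and \eqref{pasleep} finish the proof. Otherwise let $f$ be any awake feature, and let $f'$ be an asleep feature in its block. Since $A$ is decreasing, $p_{f'}\ge p_f$. By \eqref{pawake} and \eqref{pasleep}, $p_{f'}-p_f=\vartheta R+O(\eps)$ with $1/q\le\vartheta\le O(1)$. Thus $R>0$ and $p_{f'}-p_f=\Theta(R)$.

It remains to bound $u_f$ from below. Let $S=\E|A'(G)|$. For a feature $i$, let $S_i=\E|A'(Y+\delta_i)|$, with the $Y$ of its block. Then $S$ is the average of the $S_i$ over any one block. By \eqref{Aprop}, two features $i,i'$ in a block satisfy, with $x=|\delta_i-\delta_{i'}|$,
\begin{equation}\label{twosided}
|p_i-p_{i'}|=\Omega(\min(1,x)S_i),\qquad\text{and}\qquad|p_i-p_{i'}|=O(xS_i)\ \text{ if }x\le1.
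\end{equation}
We claim that $S=O(LR)$. If all leaders are at most $1/(bqL)$, then $R\ge1/2\ge S$. If not, some block contains both a feature with $\delta=\Omega(1/L)$ and an asleep feature. Each $i$ in that block then has an $i'$ with $x=\Omega(1/L)$. So $S_i=O(LR)$ by \eqref{twosided}, and the claim follows.

Applying the upper bound in \eqref{twosided} to $f,f'$ shows that either $\delta_f\ge1$ or $R=O(\delta_fLR)$. In both cases $u_f=\Omega(1/L)$. In particular $\lambda_f=\lambda$ for every awake $f$. By \eqref{nu}, awake features have $D_f=-\xi\nu_0R+O(\eps)$, and asleep ones have $D_f=\nu_nR+O(\eps)$.
\end{subproof}

Next we show that unequal logits force a positive leak. Put $Q=k^{-2}\sum_{y\ne s}\E\min(1,(G_y-G_s)^2)$.

\begin{claim}\label{global}
At a regular quiet step,
\[
\frac1k\sum_y\min(1,\osc_y^2)=O(Q)\qquad\text{and}\qquad Q=O(L^2M\log k+k^{-68}).
\]
\end{claim}
\begin{subproof}
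The first bound follows from \eqref{osc}. For the second, let $\hat g^\ell(z)$ be the contribution of the leaders to $g^\ell(z)$, and let $\Gamma=\E\ip{\tau-\phi(g(z))}{\hat g(z)}$. We bound $\Gamma$ from both sides.

Write $\sigma(x)=x\sigma'(x)-\chi(x)$, where $0\le\chi\le\rho$. The first term contributes $-\sum_fu_f\,\partial\bar J/\partial u_f=O(k^{-130})$ to $\Gamma$. For the second term, use Calculation \ref{calc}(b) with $h(x)=\chi(u_fx)$. By Claim \ref{local}, it contributes $O(\rho L)\cdot\frac1k\sum_y(|R_y|+\eps)$. That claim also gives $|R_y|\le R_y+2C_1\eps$. So Calculation \ref{calc}(a) yields $\Gamma\ge-O(M+\eps)$.

On the other hand, the integrand of $\Gamma$ is $\mu\hat g^y$ when $y=s$. When $y\ne s$ it is
\[
\tfrac12\mu(G_y+G_s)-\tfrac12(\phi^y-\phi^s)(G_y-G_s).
\]
Let $x=\max_\ell\hat g^\ell$. We have $\mu\le2ke^{-x}$, and splitting at $x=80\log k$ gives $\mu x\le80\mu\log k+k^{-70}$. By \eqref{ideal},
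\[
\phi^y-\phi^s=(1-\mu)\tanh\big((G_y-G_s)/2\big)+O(Lk^{-80}).
\]
Since $|G_y-G_s|=O(Lk^4)$, it follows that for an absolute constant $c>0$,
\[
(\phi^y-\phi^s)(G_y-G_s)\ge c\min(1,(G_y-G_s)^2)-c\mu-k^{-70}.
\]
Hence $\Gamma\le O(M\log k+\eps)-cQ/2$. Combine the two bounds and use $\eps\le k^{-68}+L^2M$.
\end{subproof}

The \emph{winning block} of class $y$ is the one with the smallest initial potential, which we denote by $\Psi_y^*$. The other blocks are \emph{losing}. Call a class \emph{settled} if it has a block whose leaders are all at least $2\rho/a$. Let $t_1$ be the first step at which either of the following happens:
\[
\text{the step is quiet and all classes are settled,}\qquad\text{or}\qquad\eta t\ge k^{1/10}T .
\]
Put $F_y(t)=\nu_0R_y$ if step $t$ is regular and quiet and $y$ is active, and put $F_y(t)=0$ otherwise. Let $I_y(t)=\eta\sum_{t'<t}F_y(t')$ and $\Err=k^{-7/4}T$. The next claim is the conservation law on which the proof rests.

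\begin{claim}\label{inv}
Every step $t\le t_1$ is regular, and every block satisfies
\begin{align}
\big|\Psi_{y,j}(t)-\Psi_{y,j}(0)+I_y(t)\big|&\le\Err,\label{cons}\\
\Big|\underline X_{y,j}(t)-\underline X_{y,j}(0)+\eta\sum_{t'<t}F_y(t')\Ind\{\underline X_{y,j}(t')>0\}\Big|&\le\Err.\label{cons2}
\end{align}
Consequently $I_y(t)\le\Psi_y^*+\Err$, and every losing block has a leader below $2\theta$. A class can be settled only through its winning block, and in that case $I_y(t)\ge\Psi_y^*-\Err$.
\end{claim}
\begin{subproof}
The consequences follow from \eqref{cons}. Indeed, potentials are nonnegative, losing blocks have potential at least $k^{-3/2}T-2\Err>0$ by Lemma \ref{init}(c), and a block that settles a class has potential zero. We prove the rest by induction on $t$, assuming that all earlier steps are regular.

\emph{The two estimates.} At a step that is not quiet, all diagonal clocks change by $O(\eta)$. At a quiet step where $y$ is idle, those of class $y$ change by $O(\eta\eps)$. Now take a quiet step where $y$ is active, and a block with $n$ awake features. By Claim \ref{local}, $n<q$, and the awake leaders have clock zero before and after the step. The other leaders stay below $2\theta$, and their clocks fall by $\eta(\nu_nR_y+O(\eps))$. Since $\sum_{i>n}\psi_i=\nu_0/\nu_n$, the potential falls by $\eta(F_y+O(\eps))$. The smallest clock falls by $\eta(F_y+O(\eps))$ if $n=0$, and otherwise it stays at zero. The errors over all steps sum to
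\begin{equation}\label{errors}
O(k^{280}\log k)+O(L^2k^{-2}\cdot k^{1/10}T)=o(\Err).
\end{equation}
This proves \eqref{cons} and \eqref{cons2}.

\emph{Minor coordinates.} An off-diagonal clock starts at $\Omega(T)$ and loses at most $O(k^{-9/10}T)$, by Calculation \ref{calc}(d). For a follower, consider its clock minus that of its leader. At a quiet active step this difference falls by at most $O(\eta\eps)$. If the feature is asleep, this is because both clocks are driven by the same $D_f$. If it is awake, it is because $D_f\le O(\eps)$. The other steps are bounded as before, so the total loss is at most \eqref{errors}. By Lemma \ref{init}(b), the follower's clock is still positive. Thus all minor coordinates are below $2\theta$ at step $t$.

\emph{Leaders.} Up to step $t$ they are at most $2k^4+1$, so Lemma \ref{sample} and \eqref{ideal} apply. By \eqref{gap} and \eqref{energy},
\begin{equation}\label{L1}
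\sum_{y\ne s}\E|G_y-G_s|=O(k^2\log k).
\end{equation}
By \eqref{osc}, each $\osc_y$ is $O(k\log k)$. So leaders in a common block differ by $O(k\log k)$, and all losing leaders are $O(k\log k)$.

Let $W$ be the sum of the $kq$ winning leaders. If $W\ge k^4$, then $\E G_y=\Omega(k^3)$ for some $y$, and hence for every $y$ by \eqref{L1}. All winning leaders are then $\Omega(k^3)$, so $\widehat M\le e^{-k}$. By Calculation \ref{sum}, $W$ grows by $O(\eta e^{-k})$ in such a step. No step increases $W$ by more than $1$, and the elapsed time is $\poly(k)$. Therefore $W\le k^4+2$, and step $t$ is regular.
\end{subproof}

We have no lower bound on the speed of an individual class. However, the unsettled classes make progress on average, and that is enough.

\begin{claim}\label{finish}
Step $t_1$ is quiet, and all classes are settled at it.
\end{claim}
\begin{subproof}
Take a quiet step $t<t_1$, and let $n\ge1$ be the number of unsettled classes. Say that $n_1$ of them have all leaders at most $1/(bqL)$. By \eqref{small}, $\sum_yF_y=\Omega(n_1)$. The other $n_2=n-n_1$ classes have $\osc_y=\Omega(1/L)$. If $n_2\ge1$, Claim \ref{global} and Calculation \ref{calc}(a) give $\sum_yR_y=\Omega(n_2/(L^4\log k))$. Idle classes account for only $O(k\eps)=O(L^2/k)$ of this sum. Since $L\le k^{1/100}$, we conclude that
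\[
\sum_yF_y(t)\ge nk^{-1/20}.
\]
Let $H(t)=T+\sum_y(\Psi_y^*+\Err-I_y(t))$. This is nonincreasing, starts at $O(kT)$, and is at least $T$ by Claim \ref{inv}. A settled class contributes at most $2\Err$ to the sum, and $2k\Err\le T$. So $H(t)=O(nT)$. Each quiet step before $t_1$ therefore multiplies $H$ by at most $1-\Omega(\eta k^{-1/20}/T)$. These steps take total time $O(k^{1/20}T\log k)$. Adding the other steps gives $\eta t_1<k^{1/10}T$, which rules out the second alternative in the definition of $t_1$.
\end{subproof}

\medskip\noindent\underline{\textbf{Part II.}} Let $\bar u$ be the mean of all $kq$ winning leaders, and define
\[
V=\frac12\sum_{\text{winning leaders}}(u_f-\bar u)^2+\frac1{16}\sum_{\text{all other positive coordinates}}u^2 .
\]

\begin{claim}\label{forget}
At step $t_1$ we have $V\le k^{-8}$ and $B\bar u/2\ge100\log k$.
\end{claim}
\begin{subproof}
The step is quiet, so Calculation \ref{sum} and Lemma \ref{sample} give $M=O(k^{-139})$. By Claim \ref{global}, $Q=O(k^{-68})$ and $\osc_y\le k^{-33}$ for every $y$.

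A losing block has a leader below $2\theta$, so all of its features have $\delta_f=O(k^{-33})$. Now $\delta_f$ is increasing in $u_f$, and it is $\Theta(u_f^8/\rho^7)$ for $u_f\le2\rho/b$. Hence every losing leader is $O(k^{-5})$.

In a winning block $\delta_f=(b-a)u_f/2$, so the leaders are within $O(k^{-33})$ of their mean $\bar u_y$. It follows that
\[
G_y=B\bar u_y/2-7q\rho/8+O(Lk^{-33})
\]
on every example. For $y\ne s$ we have $\E\min(1,(G_y-G_s)^2)\le k^2Q=O(k^{-66})$, so $|\bar u_y-\bar u_s|=O(Lk^{-33})$. Summing over winning leaders, losing leaders and minor coordinates gives
\[
V=O\big(kL^2k^{-66}+kL\,k^{-10}+k^3L\,k^{-22}\big)\le k^{-8}.
\]
Finally, every pair with distinct labels has $\mu=\Omega(e^{-B\bar u/2})$. Since $M=O(k^{-139})$, this gives the bound on $\bar u$.
\end{subproof}

\begin{claim}\label{stay}
For $t_1\le t\le e^k/\eta$, the mean $\bar u$ is nondecreasing and $V\le2k^{-8}$.
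\end{claim}
\begin{subproof}
Suppose that this holds up to step $t$. Then all winning leaders are within $O(k^{-4})$ of $\bar u$, so they act in the linear part of $\sigma$. All other positive coordinates are $O(k^{-4})$, so they act in the polynomial part.

Let $g_*$ be the network whose winning leaders all equal the current $\bar u$, and whose other coordinates are zero. On mixed points we have $g=g_*+g_{\rm lin}+g_{\rm rest}$. Here $g_{\rm lin}^\ell=\sum_f(u_f-\bar u)z_f$, summed over the winning block of $\ell$, and $g_{\rm rest}$ is the contribution of all other coordinates. They satisfy
\begin{equation}\label{rest}
\|g_{\rm lin}\|_\infty=O(k^{-4}),\qquad\|g_{\rm rest}\|_\infty=O(V^4/\rho^7)=O(k^{-25}).
\end{equation}
The vector $\nabla V$ has entries $u_f-\bar u$ on the winning leaders and $u/8$ on the other positive coordinates. Since $g_{\rm rest}$ is homogeneous of degree $8$, the derivative of $g$ along $\nabla V$ is exactly $g-g_*$. The softmax is the gradient of a convex function, so
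\begin{equation}\label{mono}
-\ip{\nabla V}{\nabla J}=\Eh\ip{\tau-\phi(g)}{g-g_*}\le\Eh\ip{\tau-\phi(g_*)}{g_{\rm lin}+g_{\rm rest}}.
\end{equation}

Under $g_*$, a pair with distinct labels has two logits equal to $B\bar u/2-7q\rho/8$, and the rest equal to zero. Call its leak $\mu_*$, so that $\mu_*\le ke^{-B\bar u/2}$. A same-class pair has one logit at least twice as large, and the rest equal to zero. So $\|\tau-\phi(g_*)\|_1=O(\mu_*)$ for all pairs. Moreover $\widehat M=\Theta(\mu_*)$, by \eqref{rest} and Lemma \ref{sample}.

The term $g_{\rm rest}$ thus contributes $O(k^{-25}\mu_*)$ to \eqref{mono}. For $g_{\rm lin}$, let $f$ be a winning feature of class $\ell$. When $z_f>0$, the value of $\tau^\ell-\phi^\ell(g_*)$ depends only on $\bar u$ and the $f$-type of the pair. By symmetry, $\E[z_f\Ind\{f\text{-type}=i\}]$ does not depend on $f$. By Lemma \ref{sample}, the numbers $\Eh[(\tau^\ell-\phi^\ell(g_*))z_f]$ therefore agree up to $O(k^{-200}\mu_*)$. Since $\sum_f(u_f-\bar u)=0$, the term $g_{\rm lin}$ contributes $O(k^{-200}\mu_*)$.

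The Hessian of $V$ is at most the identity. Together with Calculation \ref{sum}, this gives
\[
V_{t+1}\le V_t+O(\eta k^{-25}\mu_*)+\tfrac12\eta^2\|\nabla J\|^2,\qquad\bar u_{t+1}-\bar u_t=\Theta(\eta\mu_*/k)>0 .
\]
Summing from $t_1$ and using \eqref{energy},
\[
V_{t+1}\le k^{-8}+O(k^{-24})(\bar u_{t+1}-\bar u_{t_1})+2\eta\log k .
\]
Once $\bar u\ge k^2$ we have $\mu_*\le e^{-2k}$, so $\bar u_{t+1}-\bar u_{t_1}\le k^2+2$ up to time $e^k$. Hence $V_{t+1}\le2k^{-8}$.
\end{subproof}

Throughout this range, the winning leaders are $\Omega(\log k)$. As in \eqref{rest}, all other coordinates together contribute $O(k^{-25})$ to any logit, both on the support of $\D$ and on the inputs $x_f$. This proves items 2 and 3, and the accuracy statement in item 1. Lastly, $J(g_*)$ exceeds the lower bound $\Eh[\text{entropy of }\tau]$ by $O(\mu_*)=O(k^{-99})$, and $|J(g_t)-J(g_*)|=O(k^{-4})$ by \eqref{rest}.
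\end{proof}

\subsection{Proof of Theorem \ref{peak}}
\begin{proof}
We drop the class index, and we fix a small constant $\epsilon>0$.

\medskip\noindent\underline{\textbf{Part I.}} We first describe the initial clocks. Let $Z_f=\sqrt d\,u_f$ at initialization, and let $\Phi$ be the standard Gaussian distribution function. The variables $U_f=-\log(1-\Phi(Z_f)^m)$ are i.i.d.\ exponential with mean one, and the clock of $u_f$ decreases in $U_f$.

Suppose that $1\le U_f\le2\log L$. Then $e^{-U_f}\le m(1-\Phi(Z_f))\le2e^{-U_f}$. The Gaussian tail estimate gives $Z_f^2=\Lambda+2U_f+O(1)$, where $\Lambda=2\log m-\log\log m$. We expand $Z_f^{-6}$, using $L\to\infty$ and $\log L=o(\Lambda)$. Uniformly in this range,
\begin{equation}\label{affine}
X(u_f)=X_0-\Delta\,(U_f+o(\log L)),\qquad\Delta=6Kd^3\Lambda^{-4}=\Theta(T/\log k),
\end{equation}
where $X_0=Kd^3\Lambda^{-3}-K(2\theta)^{-6}$.

The following hold with probability $1-o(1)$, by a union bound for the first and by binomial concentration for the others.
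\begin{itemize}
\item In every block, $\sum_fU_f\le(1+\epsilon)\log L$.
\item Some block has one $U_f\ge(1-\epsilon)\log L$ and all its other $U_f\ge1$.
\item For both values $x=\psi_1\pm3\epsilon$, the number of blocks with $\max_fU_f\ge x\log L$ is $\Theta(L^{1-x})$.
\end{itemize}
Replacing each $U_f$ by $\max(U_f,1)$ only lowers clocks, and $\psi_1$ is the largest weight in \eqref{Psi}. So the first item shows that every potential is at least $X_0-\Delta(\psi_1(1+\epsilon)+o(1))\log L$. The block in the second item has potential at most $X_0-\Delta(\psi_1(1-\epsilon)-o(1))\log L$. Since $\psi_1<1$,
\[
|\Psi^*-(X_0-\psi_1\Delta\log L)|\le\epsilon\Delta\log L .
\]
Recall that $1-\psi_1=\gamma$. The third item and \eqref{affine} now give two counts. All but $O(L^{\gamma+3\epsilon})$ blocks have $\underline X_j(0)\ge\Psi^*+\Delta$. And there is a set $\mathcal B$ of $\Omega(L^{\gamma-3\epsilon})$ blocks with $\underline X_j(0)\le\Psi^*-\Delta$. Note that $\Delta>(2L+2)\Err$.

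\medskip\noindent\underline{\textbf{Part II.}} By Claims \ref{inv} and \ref{finish}, $|I(t_1)-\Psi^*|\le\Err$. Suppose that $\underline X_j(0)\ge\Psi^*+\Delta$. Then \eqref{cons2} keeps $\underline X_j$ positive up to $t_1$. All coordinates of this block stay below $2\theta$, so its features have margin $O(k^{-80})$. After $t_1$, only the winning block is learned. This proves item 1.

For $j\in\mathcal B$, \eqref{cons2} shows that $\underline X_j$ cannot stay positive up to $t_1$. Let $t^{(j)}\le t_1$ be the first step at which it vanishes. Applying \eqref{cons2} at $t^{(j)}$ and at $t_1$ gives
\[
|I(t^{(j)})-\underline X_j(0)|\le\Err,\qquad\eta\sum_{t^{(j)}\le t<t_1}F(t)\Ind\{\underline X_j(t)>0\}\le2\Err .
\]
Put $t^*=\max_{j\in\mathcal B}t^{(j)}$. Then $I(t_1)-I(t^*)\ge\Delta-2\Err>2|\mathcal B|\Err$. So at some step in $[t^*,t_1)$ we have $F(t)>0$ and $\underline X_j(t)=0$ for all $j\in\mathcal B$. The class is active at that step. By Claim \ref{local}, each block in $\mathcal B$ has a leader of size $\Omega(1/L)$. The step is regular, so the corresponding feature has margin $\Omega(1/L)$. As $\epsilon$ was arbitrary, this proves item 2.
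\end{proof}

\section{Proofs of Auxiliary Results}\label{aux}
\subsection{Proof of Proposition \ref{lin}}
\begin{proof}
The support of $\D$ is finite. By \eqref{gap}, the loss diverges unless $g^y(x)$ takes one common value over all labeled examples $(x,y)$. Moving the coefficient $b$ from $f'$ to $f$ within a block changes $g^y(x)$ by $(b-a)(w_f-w_{f'})$. So there is a common value exactly when $w$ is constant on blocks and has the same sum in all classes. The value is then $B/q$ times that sum. On a mixed point, the logits of all classes other than the two labels are zero. Hence $\phi(\kappa g(z))\to\tau$ exactly when the common value is positive.
\end{proof}

\subsection{Proof of Proposition \ref{erm}}
\begin{proof}
The argument follows \citet{az} and \citet{cwwg}, and is shorter without noise. Under ERM, off-diagonal coordinates never increase. A diagonal coordinate $u$ of a feature $f$ of class $y$ increases by
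\[
\frac\eta N\sum_{i:\,y_i=y}\big(1-\phi^y(g(x_i))\big)\beta_{i,f}\,\sigma'(\beta_{i,f}u).
\]
By Hoeffding's inequality, $\frac1N\sum_{y_i=y}\beta_{i,f}^8=\nu_0/k+O(k^{-200})$ for all $f$, except with probability $e^{-k}$. Until some diagonal clock of class $y$ vanishes, all logits on that class are $O(Lk^{-80})$. As in Calculation \ref{calc}(c), all its diagonal clocks then fall at speed $2^8\nu_0(1-1/k)+O(k^{-70})$. By Lemma \ref{init}, one leader $u_f$ reaches $2\theta$ within time $O(T)$. At that moment all other diagonal clocks of the class are at least $k^{-3/2}T/2$.

From then on, let $s_t=\frac\eta N\sum_{y_i=y}(1-\phi^y(g_t(x_i)))$. In step $t$, the leader $u_f$ grows by $\Omega(k^{-70}s_t)$, and each other clock of the class falls by $O(ks_t)$. Once $u_f\ge k^2$ we have $s_t\le\eta e^{-2k}$. So $\sum_ts_t=O(k^{72})$ up to time $e^k$, and the other clocks stay positive. The other features therefore have margin $O(k^{-80})$. Finally, $s_t=\Omega(\eta/k)$ while $u_f\le1$. So $u_f$ exceeds $1$ within additional time $O(k^{71})$, and $f$ is learned from then on.
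\end{proof}

\subsection{Proof of Remark \ref{noise}}
\begin{proof}
Let $s$ be one of the noise classes. Negative coordinates keep their initial size, which is $O(k^{-49})$. So a neuron that holds a winning leader of $s$ has preactivation $\Omega(k^{-3/2})$ on each noise patch. This gives $g^s=\Omega(k^2\cdot k^{-12}/\rho^7)=\Omega(k^{-3})$.

By Claim \ref{stay}, every neuron of class $y$ has preactivation at most $O(Lk^{-11/2})$ on a noise patch. These patches contribute $O(mP(Lk^{-11/2})^8/\rho^7)=O(L^8k^{-34})$ to $g^y$. The remaining signal patches contribute $O(k^{-25})$. Hence $g^y<g^s$.
\end{proof}

\end{document}
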